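# Identifying Arbitrarily Many Persistent Input Attacks with One Sensor: Secret Probing of Nonlinear Networks Against Delayed Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for identifying input attacks usually require a number of sensors that grows with the number of attacked inputs. We show that nonlinearity can remove this requirement. We consider known control-affine dynamics with bounded states and inputs, one trusted scalar sensor, and an arbitrarily small secret probe on one input. The attacker may alter all inputs with arbitrary waveforms, but attacker and controllers react to the probe only after a positive delay. Under an algebraic condition, the time-averaged attack strength on every input can be estimated from the probe, the sensor and the commanded inputs, with polynomially decaying error. Persistent attacks are then identified exactly after an almost surely finite time. The condition holds for generic polynomial networks of any degree at least two on every strongly connected graph. It also holds for every connected swing-equation network whose parameters avoid finitely many explicit equalities, where the probing bus needs to measure only its own frequency. The conclusion fails for linear dynamics and without the delay. The rates we obtain are far from practical.

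## I. INTRODUCTION

A networked control system offers many points of attack, while trustworthy measurements are scarce. Attackers who hold several inputs can use some of them to cancel the visible effect of the others. It is therefore a basic question how many measurements are needed to tell which inputs are attacked.

We consider a system with smooth dynamics

$$
\dot x=f(x)+\sum_{i=1}^n g_i(x)\,a_i(t)+g_j(x)\,v(t),\qquad y=h(x)\in\mathbb R, \tag{1}
$$

whose state coordinates are real numbers or angles. The controllers command inputs $u_i$, and the plant receives $a_i=u_i+\Delta a_i$ with unknown attack signals $\Delta a_i$. A monitor adds a small probe $v$ to one input $j$. It knows the model, the commands $u$, its own probe and the true signal $y$. No sparsity is assumed, and $\Delta a_j$ may be nonzero as well.

### A. Related Work

Braun, Albrecht and Lucia [1] identify attacks on coupled nonlinear subsystems from coupling measurements and exchanged sensitivities; a distributed version appears in [2]. The guarantees in [1] treat nonlinearity as an error term. They need small attacks and a sensitivity matrix of full column rank, hence one measurement for each input retained in the identification problem. The authors suggest combining several time steps when the attack set persists, which is our starting point.

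For linear systems, identifying $k$ attacked inputs requires that no $2k$ inputs admit zero dynamics, and thus at least $\min\{2k,n\}$ outputs [3]. In a linear consensus network, local identification of $k$ malicious agents requires connectivity $2k+1$ [4], [5]. For nonlinear systems, geometric fault isolation [6] and unknown-input reconstruction [7] concern what a single input-output record determines. They do not use that an unknown input may be unable to depend on a known one.

Secret excitation is the idea behind watermarking [8], [9], which mainly serves to detect falsified sensor data. Das et al. [10] use it to detect malicious actuators from the state trajectory, but do not determine which ones are malicious. The moving target defense [11] adds secret time-varying dynamics or sensors to detect attacks and to identify attacked sensors. The mechanism closest to ours is that of Combes et al. [12], who obtain the Lie derivative $L_gh$ as a virtual measurement by signal injection, in a setting without an adversary. We combine these two ideas and iterate the second in the presence of arbitrary attacks. We also use the operator notation of chronological calculus [13] and the top-degree bracket argument for polynomial systems [14].

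### B. Contribution

Section III associates an algebra of differential operators with (1). Under the two assumptions below, Theorem 1 shows that the average attack strength on an input can be estimated at a polynomial rate if this algebra contains two particular functions.

Section IV treats generic networks in which the probe reaches every node. There, every input with a path to the sensor is identifiable. Section V treats connected power grids under an explicit asymmetry condition. There, a single bus can identify all persistently attacked buses, even if all its neighbors are attacked. To our knowledge, these are the first guarantees for identifying arbitrarily many adversarial input signals from one scalar output.

The price is that the guarantees concern long time averages and that, unlike in [1], the monitor needs the global model.

### C. Probing Setup

Time is divided into windows of length $\tau>0$, each with local time $t\in[0,\tau]$. The *scenario* of a window is $\sigma=(x(0),u(\cdot),a(\cdot))$. We write $\sigma_\nu$ and $v_\nu$ for the scenario and probe of window $\nu$.

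**Assumption 1 (Bounds).** The signals $u,a,v$ are measurable, with $|u_i|,|a_i|\le\bar a$ and $|v|\le\rho$. Every window starts in a compact set $\mathbb X$. All solutions that start in $\mathbb X$ with such inputs stay in a compact set $\mathbb X'$ up to time $\tau$. The monitor knows these bounds.

**Assumption 2 (Delay).** The probe $v_\nu$ is independent of $(\sigma_1,v_1,\dots,\sigma_{\nu-1},v_{\nu-1},\sigma_\nu)$.

Thus the attacker may know the model, the monitor's algorithm, the state at the start of the window, the current commands and all earlier probes. It may also randomize. It only cannot react to the current probe or its effects within the window. This holds if it observes the system with latency at least $\tau$. It also holds if commands and attacks are fixed at sampling instants, as in [1], and the probe is kept secret. Known instantaneous feedback can be included in $f$. Both $\tau$ and $\rho>0$ may be arbitrarily small.

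## II. SINGLE-SENSOR IDENTIFICATION METHOD

Let $\mathcal V_R$ be the set of step functions

$$
v=\rho\sum_{r=1}^R2^{-r}b_r\mathbf 1_{[s_r,\tau]},\qquad b_r\in[-1,1],\quad s_r\in[0,\tau].
$$

These sets increase with $R$ and contain $0$. In each window, the monitor draws $R\ge1$ with probability $2^{-R}$, and then draws all $b_r,s_r$ independently and uniformly. The map from these parameters to $L^1$ is Lipschitz. Hence there are constants $\mu_R>0$ with

$$
\mathbb P(\|v-v_0\|_{L^1}\le\delta)\ge \mu_R\,\delta^{2R}\qquad\text{for all }v_0\in\mathcal V_R,\ 0<\delta\le1. \tag{2}
$$

**Definition 1 (Attack Strength and Attack Set).** The strength of the attack on input $i$ in one window, and its average over $N$ windows, are

$$
E_i(\sigma)=\frac3{\tau^3}\int_0^\tau\Big(\int_0^t\Delta a_i(s)\,ds\Big)^2dt,\qquad \bar E_i(N)=\frac1N\sum_{\nu=1}^NE_i(\sigma_\nu).
$$

We set $\operatorname{supp}_N(a)=\{i:\bar E_i(N)>0\}$ and $\operatorname{supp}(a)=\bigcup_N\operatorname{supp}_N(a)$. The attack is *persistent* if $\liminf_N\bar E_i(N)>0$ for every $i\in\operatorname{supp}(a)$.

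The strength $E_i$ vanishes exactly when $\Delta a_i=0$ almost everywhere in the window. It equals $\Delta a_i^2$ if the attack is constant there.

**Definition 2 (Identifiable Input).** Input $i$ is *identifiable* if there are estimates $\hat E_i(N)$, computed from $(v,y,u)$ in the first $N$ windows, numbers $\varepsilon_N\to0$ and a constant $C$ such that

$$
\mathbb P\big(|\hat E_i(N)-\bar E_i(N)|>\varepsilon_N\big)\le2e^{-\sqrt N/C} \tag{3}
$$

for all $N$ and all attackers and controllers obeying Assumptions 1 and 2. The rate is *polynomial* if $\varepsilon_N=O(N^{-\kappa})$ for some $\kappa>0$.

If all inputs are identifiable, we choose common $\varepsilon_N$ and $C$, and the monitor reports $\hat A_N=\{i:\hat E_i(N)>\varepsilon_N\}$. With probability at least $1-2ne^{-\sqrt N/C}$,

$$
\{i:\bar E_i(N)>2\varepsilon_N\}\subseteq\hat A_N\subseteq\operatorname{supp}_N(a). \tag{4}
$$

By the Borel–Cantelli lemma, (4) almost surely holds for all large $N$. For a persistent attack this gives $\hat A_N=\operatorname{supp}(a)$ for all large $N$. The threshold does not depend on the attack.

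## III. SUFFICIENT CONDITIONS FOR IDENTIFICATION WITH ONE SENSOR

We regard functions as multiplication operators and vector fields as first-order differential operators, and write $[D,D']=DD'-D'D$. For a vector field $X$ and a function $p$, the commutator $[X,p]$ is the Lie derivative $L_Xp$.

**Definition 3 (Probing Algebra).** Let $\mathcal D$ be the smallest real algebra of differential operators that contains $1$, $h$ and $g_j$ and satisfies

$$
D\in\mathcal D\ \text{ and }\ [g_i,D]=0\text{ for all }i\quad\Longrightarrow\quad[f,D]\in\mathcal D. \tag{5}
$$

Input $i$ is *exposed* if there is a function $p\in\mathcal D$ with $L_fp\in\mathcal D$, $L_{g_i}p=1$, and $L_{g_l}p=0$ for all $l\ne i$.

For example, let $\dot x_1=x_1x_2+a_1+v$, $\dot x_2=a_2$ and $y=x_1$. An attacker who knows $v$ can use $a_1$ to cancel the effect of $a_2$. However, the sensitivity of $y$ to an unknown probe depends on $x_2$. Accordingly, $\mathcal D$ contains $[\partial_1,f]=x_2\partial_1$ and $[x_2\partial_1,x_1]=x_2$, and both inputs are exposed.

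The difficulty is that each scenario is probed only once. The monitor cannot compare two responses of the same scenario, and an attack may have mean zero. We therefore express products of hidden quantities as *linear* combinations of the outcomes of single experiments. Such combinations survive averaging over changing scenarios.

Fix a scenario and a probe $v$. Let $U_{s,t}$ be composition with the flow of (1) from time $s$ to time $t$, and let

$$
F_t=f+\sum_ia_i(t)g_i+v(t)g_j .
$$

A *word* is a tuple $w=(D_1,\dots,D_r)$ of differential operators with smooth coefficients. Its *response* at times $0\le t_1\le\dots\le t_r\le\tau$ is

$$
\langle w\rangle^v_{\mathbf t}=\big(U_{0,t_1}D_1U_{t_1,t_2}D_2\cdots U_{t_{r-1},t_r}D_r1\big)(x(0)).
$$

The empty word has response $1$. If all letters are functions, the response is $\prod_kD_k(x(t_k))$. We put $t_0=0$ and $t_{r+1}=\tau$.

**Lemma 1 (Variation of Responses).** *Under Assumption 1, the response of a fixed word is bounded, and Lipschitz in $\mathbf t$ and in $v\in L^1$, uniformly over all scenarios. For $t_{k-1}\le\alpha\le\beta\le t_{k+1}$,*

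$$
\langle w\rangle^v_{\mathbf t}\Big|_{t_k=\alpha}^{t_k=\beta}=\int_\alpha^\beta\langle D_1,\dots,[F_s,D_k],\dots,D_r\rangle^v_{\mathbf t}\Big|_{t_k=s}\,ds. \tag{6}
$$

*For probes $v,v'$, let $v_{(s)}$ equal $v'$ before time $s$ and $v$ afterwards. Then*

$$
\langle w\rangle^{v'}_{\mathbf t}-\langle w\rangle^{v}_{\mathbf t}=\int_0^\tau(v'-v)(s)\,\langle w;\,g_j\text{ at }s\rangle_{\mathbf t}^{v_{(s)}}\,ds, \tag{7}
$$

*where the extra letter $g_j$ is inserted in chronological order.*

*Proof.* By the chain rule, a response is a polynomial in finitely many derivatives of the flows and of the coefficients of its letters. All of these are evaluated along one trajectory in $\mathbb X'$. Gronwall's inequality, applied successively to the variational equations, bounds them uniformly. Hence every word has a bounded response.

The flows and their spatial derivatives are locally Lipschitz in both time arguments. At Lebesgue points of the inputs they satisfy [13, Ch. 2]

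$$
\partial_tU_{s,t}=U_{s,t}F_t,\qquad\partial_sU_{s,t}=-F_sU_{s,t}.
$$

The product rule gives (6); for $k=r$ we also use $F_s1=0$.

For (7), consider the continuous function $s\mapsto\langle w\rangle^{v_{(s)}}_{\mathbf t}$. On $(t_k,t_{k+1})$ with $k<r$, the only factor that depends on $s$ is $U^{v'}_{t_k,s}U^v_{s,t_{k+1}}$. Its derivative is $(v'-v)(s)\,U^{v'}_{t_k,s}\,g_j\,U^v_{s,t_{k+1}}$. For $s>t_r$ the function is constant, and the integrand in (7) vanishes because $g_j1=0$. Integration gives (7).

Both integrands are bounded combinations of responses of finitely many fixed words. So (7) gives the Lipschitz bound in $v$, and (6) gives it in each $t_k$. Two ordered tuples can each be lowered to their componentwise minimum, one entry at a time from the left, without violating the order. This yields the bound in $\mathbf t$. ∎

Let $y^v$ denote the output that a scenario would produce under the probe $v$. A *test of order $R$* is a finite sum

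$$
\sum_\alpha\lambda_\alpha\prod_{k=1}^{r_\alpha}y^{v_\alpha}(t_{\alpha k}),\qquad v_\alpha\in\mathcal V_R,\quad 0\le r_\alpha\le R, \tag{8}
$$

whose coefficients, probes and times do not depend on the scenario. Its *weight* is $\sum_\alpha|\lambda_\alpha|$. Each product in (8) involves only one probe.

We call a word $w$ *estimable* if for each $R$ there are $R',C,\gamma$ with the following property. For all $v\in\mathcal V_R$, all $\mathbf t$ and all $\eta\in(0,1]$, some test of order $R'$ and weight at most $C\eta^{-\gamma}$ is within $\eta$ of $\langle w\rangle^v_{\mathbf t}$ for every scenario.

**Lemma 2 (Estimation of Responses).** *Under Assumption 1, every word with letters in $\mathcal D$ is estimable.*

*Proof.* We show that three operations preserve estimability, whatever the other letters of the word are.

*(a) Linear combinations and products.* Responses are linear in each letter. Merging adjacent letters $D,D'$ into $DD'$ amounts to evaluating them at equal times.

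For the other two operations, let $w$ be estimable and let the new word $w'$ have length $r$. Fix $v\in\mathcal V_R$ and times $\mathbf t$ for $w'$. For $0<\delta\le\tau/r$, put

$$
t'_k=(1-r\delta/\tau)\,t_k+(k-1)\delta .
$$

Then $|t_k'-t_k|\le r\delta$, consecutive times are at least $\delta$ apart, and $t'_r\le\tau-\delta$.

*(b) Inserting $g_j$ as the $k$-th letter.* Put $\epsilon=\rho2^{-R-2}$ and $v'=v+\epsilon\mathbf 1_{[t'_k,t'_k+\delta)}$, so that $v'\in\mathcal V_{R+2}$. Let $\mathbf t''$ be $\mathbf t'$ without its $k$-th entry. By (7) and the Lipschitz bounds for $w'$,

$$
\langle w'\rangle^v_{\mathbf t}=\frac{\langle w\rangle^{v'}_{\mathbf t''}-\langle w\rangle^v_{\mathbf t''}}{\epsilon\delta}+O(\delta).
$$

*(c) Replacing the $k$-th letter $D$ by $[f,D]$, where $D$ commutes with every $g_i$.* In this case $[F_s,D]=[f,D]$, so the possibly discontinuous inputs disappear from the commutator in (6). Let $\mathbf t''$ be $\mathbf t'$ with its $k$-th entry increased by $\delta$. Then

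$$
\langle w'\rangle^v_{\mathbf t}=\frac{\langle w\rangle^v_{\mathbf t''}-\langle w\rangle^v_{\mathbf t'}}{\delta}+O(\delta).
$$

In (b) and (c), the error is uniform in the scenario, in $v$ and in $\mathbf t$. Take $\delta$ to be a small constant multiple of $\eta$. Replace both responses of $w$ by tests that are accurate to a small constant multiple of $\eta^2$. The resulting test has error at most $\eta$ and weight $O(\eta^{-2\gamma-1})$, so $w'$ is estimable.

Now let $\mathcal L_0=\{1,h,g_j\}$. Let $\mathcal L_{m+1}$ be spanned by $\mathcal L_m$, the products of two of its elements, and the operators $[f,D]$ with $D\in\mathcal L_m$ commuting with all $g_i$. Then $\mathcal D=\bigcup_m\mathcal L_m$.

Responses of words in $1$ and $h$ are themselves tests. By (b), all words over $\mathcal L_0$ are estimable. If all words over $\mathcal L_m$ are estimable, then so are all words over $\mathcal L_{m+1}$, by (a), (c) and induction on the number of letters outside $\mathcal L_m$. ∎

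A test refers to several probes, whereas a window contains only one. Randomization bridges this gap.

**Lemma 3 (Single-Window Statistic).** *Let Assumption 1 hold and let input $i$ be exposed. There are $C,\gamma>0$ such that, for every $\eta\in(0,1]$, some statistic $T_\eta(v,y,u)$ satisfies*

$$
|T_\eta|\le C\eta^{-\gamma},\qquad\big|\mathbb E_v\,T_\eta(v,y^v,u)-E_i(\sigma)\big|\le\eta\quad\text{for every scenario }\sigma.
$$

*It is a polynomial in finitely many samples of $y$, with bounded measurable coefficients depending on $(v,u)$.*

*Proof.* Let $x^0$ be the trajectory of the scenario for $v=0$, and let $p$ be as in Definition 3. Then

$$
\int_0^t\Delta a_i\,ds=p(x^0(t))-p(x^0(0))-\int_0^tL_fp(x^0(s))\,ds-\int_0^tu_i\,ds .
$$

Insert this into the definition of $E_i$. Replace the outer integral and the integral of $L_fp$ by Riemann sums of mesh at most $\eta$. The integrands are uniformly Lipschitz, so the error is $O(\eta)$.

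Expanding the square gives a linear combination of responses, at $v=0$, of words of length at most two in $p$ and $L_fp$. Its coefficients depend only on $u$, and the sum of their suprema in absolute value is $O(1)$. By Lemma 2, $E_i(\sigma)$ is therefore within $O(\eta)$ of an expression (8) of fixed order $R$, with coefficients $\lambda_\alpha(u)$ satisfying

$$
W:=1+\sum_\alpha\sup_u|\lambda_\alpha(u)|=O(\eta^{-\gamma_0})
$$

for some $\gamma_0$. Put $\delta=\eta/W$, let $B_\alpha$ be the event $\|v-v_\alpha\|_{L^1}\le\delta$, and define

$$
T_\eta=\sum_\alpha\lambda_\alpha(u)\frac{\mathbf 1_{B_\alpha}(v)}{\mathbb P(B_\alpha)}\prod_ky(t_{\alpha k}).
$$

By Lemma 1, each product on $B_\alpha$ is within $O(\delta)$ of its value under $v_\alpha$. The bias is thus $O(\eta+W\delta)=O(\eta)$. By (2), $|T_\eta|=O(W\delta^{-2R})$. Rescaling $\eta$ by a constant completes the proof. ∎

**Theorem 1 (Identification with One Sensor).** *Under Assumptions 1 and 2, every exposed input is identifiable at a polynomial rate, regardless of how many inputs are attacked. If all inputs are exposed and the attack is persistent, then almost surely $\hat A_N=\operatorname{supp}(a)$ for all large $N$.*

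*Proof.* Let $T_\nu$ be the value of $T_\eta$ in window $\nu$, and put $B=C\eta^{-\gamma}$. Let $\mathcal F_\nu$ be generated by $(\sigma_1,v_1,\dots,v_{\nu-1},\sigma_\nu)$. By Assumption 2 and Lemma 3,

$$
\big|\mathbb E[T_\nu\mid\mathcal F_\nu]-E_i(\sigma_\nu)\big|\le\eta .
$$

The variables $T_\nu-\mathbb E[T_\nu\mid\mathcal F_\nu]$ are martingale differences bounded by $2B$. By the Azuma–Hoeffding inequality [15], their mean exceeds $\eta$ in absolute value with probability at most $2\exp(-N\eta^2/(8B^2))$. For $\hat E_i(N)=\frac1N\sum_{\nu\le N}T_\nu$ we obtain

$$
\mathbb P\big(|\hat E_i(N)-\bar E_i(N)|>2\eta\big)\le2\exp\Big(-\frac{N\eta^2}{8B^2}\Big). \tag{9}
$$

The choice $\eta=N^{-1/(4\gamma+4)}$ gives (3) with $\varepsilon_N=2\eta$. The second claim follows from (4). ∎

**Remark 1.** Theorem 1 remains true if the samples of $y$ carry bounded zero-mean noise that is independent across samples and of the current scenario, the probe and the past. By Lemma 1, the times in each product can be made distinct at arbitrarily small cost. The noise then leaves the expectation of $T_\eta$ unchanged.

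## IV. ATTACK IDENTIFICATION IN GENERIC NETWORKS

Let $\Gamma$ be a directed graph on $\{1,\dots,n\}$. We call $f$ *compatible* with $\Gamma$ if each $f_l$ depends only on $x_l$ and on those $x_k$ with an edge $k\to l$. Every state equation may be attacked, so $g_i=\partial_i$. The sensor measures a single state, $h=x_o$.

Let $\mathcal I$ be the set of nodes with a path to $o$, including $o$ itself. Inputs outside $\mathcal I$ do not enter the equations that determine $y$. The next theorem shows that, when the probe reaches every node, this is generically the only obstruction.

**Theorem 2 (Generic Identification).** *Suppose that every node can be reached from $j$, and let Assumptions 1 and 2 hold.*

*(a) Fix $q\ge2$. For all compatible polynomial fields of degree at most $q$ outside a proper algebraic subset, every input in $\mathcal I$ is exposed, and hence identifiable at a polynomial rate.*

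*(b) Fix an integer $r\ge1$ and $M>0$. Let $\mathbb X'\supset\mathbb X$ be a closed cube with $\tau(M+\bar a+\rho)<\operatorname{dist}_\infty(\mathbb X,\partial\mathbb X')$. The compatible fields $f\in C^r(\mathbb X')$ with $\|f\|_\infty<M$ contain a residual subset on which every input in $\mathcal I$ is identifiable.*

*Proof.* (a) Let $Q$ be the $q$-th derivative of $f$, a constant symmetric $q$-linear map. Suppose that the constant fields $\xi_1,\dots,\xi_q$ lie in $\mathcal D$. They commute with all $g_i$, so $[\xi_1,f]\in\mathcal D$ by (5). Taking further commutators shows that $\mathcal D$ contains an affine field and a constant field,

$$
x\mapsto Q(\xi_1,\dots,\xi_{q-1},x)+\text{const},\qquad Q(\xi_1,\dots,\xi_q). \tag{10}
$$

The first of these requires $q\ge2$.

Let $V(f)$ be the smallest subspace that contains the unit vector $e_j$ and is closed under $Q$. Let $W(f)$ be the smallest space of linear forms that contains $x_o$ and is closed under the maps $\ell\mapsto\ell(Q(e_k,\dots,e_k,\cdot))$ for all $k$. Compatibility gives $W(f)\subseteq\operatorname{span}\{x_k:k\in\mathcal I\}$. Suppose that

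$$
\dim V(f)=n,\qquad\dim W(f)=|\mathcal I|. \tag{11}
$$

By (10), $\mathcal D$ then contains all constant fields. Commuting the affine fields in (10) with linear forms shows that $W(f)\subseteq\mathcal D$. Hence $\mathcal D$ contains every polynomial in the $x_k$ with $k\in\mathcal I$. For $i\in\mathcal I$ this includes $p=x_i$ and $L_fp=f_i$, so input $i$ is exposed.

Both spaces are spanned by iterated expressions whose entries are polynomials in the coefficients of $f$. Each condition in (11) therefore fails on an algebraic set, defined by the vanishing of minors. It suffices to give one example for each condition separately.

For the first, choose a spanning tree directed away from $j$, with parent map $\pi$. Set $f_j=0$ and

$$
f_l=\frac{x_{\pi(l)}^q}{q!}+l\,\frac{x_{\pi(l)}^{q-1}x_l}{(q-1)!}\qquad(l\ne j).
$$

Then $Q(e_b,\dots,e_b)=\sum_{\pi(l)=b}e_l$, and $Q(e_b,\dots,e_b,e_l)=l\,e_l$ for each child $l$ of $b$. These eigenvalues are distinct. By the Vandermonde determinant, $e_b\in V(f)$ implies $e_l\in V(f)$ for all children $l$. Thus $V(f)=\mathbb R^n$.

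For the second, set $f_l=\sum_{k\to l}x_k^q/q!$. For every edge $k\to l$, the $l$-th component of $Q(e_k,\dots,e_k,x)$ is $x_k$. Following edges backwards from $o$ gives $\dim W(f)=|\mathcal I|$.

(b) The admissible fields form an open subset of a Banach space, and their trajectories from $\mathbb X$ stay in $\mathbb X'$ up to time $\tau$. Let $\mathcal O_k$ consist of those fields for which each $i\in\mathcal I$ has a statistic of the polynomial form in Lemma 3 with worst-case bias less than $1/k$.

The set $\mathcal O_k$ is open. Indeed, by Gronwall's inequality $y^v$ depends continuously on $f$, uniformly in $\sigma$ and $v$, while $E_i(\sigma)$ does not depend on $f$. It is dense by (a), Lemma 3 and componentwise polynomial approximation in $C^r$. So $\bigcap_k\mathcal O_k$ is residual.

For a field in this intersection, let $B_k\ge1$ bound the corresponding statistics. Choose $k=k(N)\to\infty$ so slowly that $kB_k\le B_1N^{1/4}$. The argument for (9), with $\eta=1/k$, gives (3). ∎

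**Remark 2.** If $\Gamma$ is strongly connected, no particular probe has to be trusted. A generic field satisfies Theorem 2 for all $j$ at once. Let every input probe independently and, for each $j$, count the other probes as commands, enlarging $\bar a$ accordingly. If more than half of the probes are secret and applied correctly, the median of the $n$ estimates is within $\varepsilon_N$ of $\bar E_i(N)$ with probability at least $1-2ne^{-\sqrt N/C}$.

## V. ATTACK IDENTIFICATION IN POWER NETWORKS

Physical models need not be generic in the above sense. We therefore treat the model of the case study in [1] directly:

$$
\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=a_i+\delta_{ij}v-d_i\omega_i-\sum_{l\in\mathcal N_i}k_{il}\sin(\theta_i-\theta_l). \tag{12}
$$

Here $\mathcal N_i$ is the set of neighbors of bus $i$, we have $m_i,d_i>0$, and $k_{il}=k_{li}>0$ on every line. The probing bus measures its own frequency, $y=\omega_j$.

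Angles are taken modulo $2\pi$. The compact set $\{\max_i|\omega_i|\le\Omega\}$ is invariant once $d_i\Omega\ge\bar a+\rho+\sum_lk_{il}$ for all $i$. The state bounds in Assumption 1 thus hold for every $\bar a$ and $\tau$, and the grid need not remain synchronized.

**Theorem 3 (Identification from a Single Bus).** *Let the grid be connected, and suppose that*

$$
\text{for each bus }b,\text{ the ratios }k_{bl}/m_l,\ l\in\mathcal N_b,\text{ are pairwise distinct.} \tag{13}
$$

*Then every input is exposed, for every choice of $j$. Under Assumptions 1 and 2, bus $j$ therefore estimates all average attack strengths at a polynomial rate. For a persistent attack, it almost surely reports exactly the attacked buses from some time on.*

For fixed lines, (13) excludes only finitely many hyperplanes of inertia values.

*Proof.* We work in the complexification of $\mathcal D$. It is closed under conjugation and still satisfies (5). Since $g_i=\partial_{\omega_i}/m_i$, rule (5) applies to every operator whose coefficients do not depend on $\omega$.

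Call a bus $b$ *reached* if $\omega_b$ and $\partial_{\omega_b}$ lie in $\mathcal D$. Bus $j$ is reached. We fix a reached bus $b$ and show that its neighbors are reached. For $l\in\mathcal N_b$, put

$$
z_l=e^{\mathrm i(\theta_l-\theta_b)},\qquad c_l=k_{bl}/m_l .
$$

All sums below run over $\mathcal N_b$.

*Step 1: sums over the neighbors.* From $[\partial_{\omega_b},f]=\partial_{\theta_b}-(d_b/m_b)\partial_{\omega_b}$ we obtain $\partial_{\theta_b}\in\mathcal D$. A second application of (5) gives

$$
X:=[\partial_{\theta_b},f]=\sum_lk_{bl}\cos(\theta_l-\theta_b)\Big(\frac{\partial_{\omega_l}}{m_l}-\frac{\partial_{\omega_b}}{m_b}\Big)\in\mathcal D .
$$

Define $A=\sum_lk_{bl}z_l$ and $Z=\sum_lc_lz_l\partial_{\omega_l}$. Then

$$
\operatorname{Re}A=-m_b[X,\omega_b],\qquad\operatorname{Re}Z=X+\frac{\operatorname{Re}A}{m_b}\,\partial_{\omega_b}.
$$

Moreover, $\operatorname{Im}A=[\partial_{\theta_b},\operatorname{Re}A]$ and $\operatorname{Im}Z=[\partial_{\theta_b},\operatorname{Re}Z]$. Hence $A,Z\in\mathcal D$.

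*Step 2: separating the neighbors.* The coefficients of $Z$ do not depend on $\omega$, so $\mathcal D$ contains

$$
H:=[Z,f]=\sum_lc_lz_l\Big(\partial_{\theta_l}-\big(d_l/m_l+\mathrm i(\omega_l-\omega_b)\big)\partial_{\omega_l}\Big)
$$

and its conjugate $\bar H$. For every integer $r$, differentiation gives

$$
\begin{aligned}
[H,z_l^r]&=\mathrm i\,r\,c_lz_l^{r+1}, &\qquad [H,z_l^r\partial_{\omega_l}]&=\mathrm i(r+1)c_lz_l^{r+1}\partial_{\omega_l},\\
[\bar H,z_l^r]&=\mathrm i\,r\,c_lz_l^{r-1}, & [\bar H,z_l^r\partial_{\omega_l}]&=\mathrm i(r-1)c_lz_l^{r-1}\partial_{\omega_l}.
\end{aligned}
$$

The linear map $\Lambda D=-[\bar H,[H,D]]$ preserves $\mathcal D$ and therefore satisfies

$$
\Lambda z_l=2c_l^2\,z_l,\qquad\Lambda(z_l\partial_{\omega_l})=2c_l^2\,z_l\partial_{\omega_l}.
$$

By (13), the numbers $2c_l^2$ are distinct. Choose a polynomial $P_l$ that equals one at $2c_l^2$ and vanishes at the others. Then $P_l(\Lambda)A=k_{bl}z_l$ and $P_l(\Lambda)Z=c_lz_l\partial_{\omega_l}$. So $z_l$, $\bar z_l$ and $z_l\partial_{\omega_l}$ lie in $\mathcal D$.

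*Step 3: propagation.* Rule (5) applies to $z_l$, and we conclude that

$$
\partial_{\omega_l}=\bar z_l\cdot z_l\partial_{\omega_l}\in\mathcal D,\qquad\omega_l=\omega_b-\mathrm i\,\bar z_l\,[f,z_l]\in\mathcal D .
$$

Thus every neighbor of $b$ is reached.

By connectivity, all buses are reached, and Step 2 gives $\sin(\theta_i-\theta_l)\in\mathcal D$ for every line. For $p=m_i\omega_i$ we have $L_{g_l}p=\delta_{il}$ and

$$
L_fp=-d_i\omega_i-\sum_{l\in\mathcal N_i}k_{il}\sin(\theta_i-\theta_l)\in\mathcal D .
$$

Hence input $i$ is exposed, and Theorem 1 applies. ∎

Several buses can run the method at once by drawing independent probes and announcing them, as part of their commands, after each window. Each bus then relies only on its own probe and its own sensor.

Finally, none of nonlinearity, delay and asymmetry can simply be dropped. The first two constructions below are versions of the undetectable attacks in [3], [4]. We take $u=0$ and initial state $0$, and let $\mathbb X$ contain all states reachable from $0$.

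**Proposition 1 (Limits of Identification).** *Input $i$ is not identifiable in each of the following cases.*

*(a) The system is linear and asymptotically stable, and some input $l\ne i$ has a nonzero transfer function to $y$.*

*(b) The system is (12) with $i\ne j$ and $\bar a\ge2\max_lk_{il}$, and Assumption 2 is dropped, so that the attacker observes $v$ without delay.*

*(c) The system is (12), and a permutation of the buses preserves all parameters, fixes $j$ and moves $i$.*

*Proof.* In each case we give two attacks that produce the same $(v,y,u)$, while their values of $\bar E_i(N)$ differ by a positive constant. This contradicts (3) for large $N$.

(a) Write the transfer functions of inputs $i$ and $l$ as $P_i/\chi$ and $P_l/\chi$. Let $\psi\neq0$ be smooth, $\tau$-periodic and zero near the multiples of $\tau$. Put

$$
\Delta a_i=P_l(d/dt)\psi,\qquad\Delta a_l=-P_i(d/dt)\psi,
$$

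with $\psi$ scaled to respect the input bound. The two contributions to $y$ cancel for every probe, so the data equal those without attack. A nonzero differential operator with constant coefficients annihilates no nonzero compactly supported function. Hence $E_i>0$.

(b) The attacker computes, causally from $v$, the angles $\bar\theta$ that would occur without attack. It applies $\Delta a_i=\bar a$ and

$$
\Delta a_l=k_{il}\big(\sin(\bar\theta_l-\theta_i)-\sin(\bar\theta_l-\bar\theta_i)\big),\qquad l\in\mathcal N_i .
$$

By uniqueness of solutions, every bus other than $i$ follows its unattacked trajectory.

(c) A nonzero constant attack on $i$ and the same attack on the image of $i$ give the same $\omega_j$. ∎

## VI. CONCLUSION

The sensor and connectivity requirements known for linear attack identification do not carry over to secretly probed nonlinear systems. With a known model, known commands, bounded signals and a positive reaction delay, one trusted probe and one trusted sensor identify any number of persistently attacked inputs. We proved this for generic strongly connected networks and for all connected swing networks satisfying (13). The nonlinear terms that limit the guarantees in [1] carry the information that makes this possible.

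The exponent $\gamma$ roughly doubles with every difference quotient in Lemma 2, so our estimator establishes identifiability but is not a practical design. The optimal trade-off between observation time and the number of sensors remains open. So do a necessary and sufficient condition for general systems (1) and a version that keeps the local models private.
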